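# PRICES AND QUANTITIES IN DECENTRALIZED DECISION MAKING

Claude

*Autonomous unpublished manuscript*

## THE COMBINATIONS OF PRICE AND QUANTITY DIRECTIVES WHICH SQUARE THE ERROR OF A CONVEX PLAN — WITH INEXACT REPORTS, WITH INEXACT EXECUTION, AND IN A SINGLE EXCHANGE

**Résumé.** — *Un centre coordonne des entreprises dont les coûts sont convexes, inconnus et quadratiques à un terme lipschitzien près. Pour chacun des $d$ biens, il prescrit un prix ou une quantité, et l'entreprise indique l'autre grandeur. Pour $d$ fixé et pour toute famille de partages admis entre prix et quantités, on détermine l'ordre de la perte dans le pire des cas. Si seules les réponses comportent une erreur $\delta$, la perte est d'ordre $\delta^2$ si et seulement si les deux partages purs sont admis. Si seule l'exécution comporte cette erreur, il faut et il suffit que les $2^d$ partages soient admis. Sinon la perte est d'ordre $\delta$. Pour un échange unique et sans erreur, l'exposant optimal est donné par un programme linéaire.*

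Kronsjö [1] proposed that a planning centre should guide its enterprises by prices and quantities at the same time, thereby joining the methods of Dantzig–Wolfe and of Benders. He also announced a second scheme, with a common master and two subproblems. But with exact and unlimited communication either instrument alone solves a convex programme. What, then, is gained by combining them?

This paper answers the question for three kinds of imperfect communication. In each, a suitable combination *squares* the error of the plan, and the suitable combinations can be identified exactly.

There are $N$ enterprises, each concerned with $d$ goods. Their costs are convex and satisfy the growth condition of section 0. Neither smoothness nor strong convexity is assumed. A *division* says which goods are directed by quantity and which by price, and the *repertoire* is the family of divisions which the centre may use. Enterprises report quantities and marginal costs, but not total costs. For fixed $d$ and a fixed growth constant, the least worst-case loss per enterprise has the following order.

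| Imperfection | One fixed division | Best possible | The best is attained if and only if the repertoire |
|---|---|---|---|
| Error $\delta$ in the reports only | $\delta$ | $\delta^2$ | contains both pure divisions |
| Gaussian noise of fixed variance in $T$ reports | $T^{-1/2}$ | $T^{-1}$ | contains both pure divisions |
| Error $\delta$ in the execution only | $\delta$ | $\delta^2$ | contains all $2^d$ divisions |
| $T$ exact directives issued at once, $N\ge2$ | $T^{-1/d}$ | $T^{-2/d}$ | has a mixture pricing each good with probability $\frac12$ |

The second and fourth lines hold up to logarithmic factors. In the first and third, the number of directives to each enterprise is polynomial in $d$ and polylogarithmic in $N$ and $1/\delta$, whatever the joining constraints.

The later theory of cross decomposition keeps the roles of the joining constraints and variables fixed [2]. Price, budget and mixed procedures have been compared by simulation [3]. Weitzman [4] showed, in a quadratic approximation with uncertain costs, that the better *single* instrument depends upon curvature. In optimization, the usual guarantees for general convex functions are of first order in the oracle error [5], and the rate $T^{-1/2}$ is optimal for noisy gradients [6]. Those results concern quantity directives alone. The exponent $2/d$ is familiar from the approximation of convex bodies [7]. I know of no earlier classification of the kind above.

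The proofs rest upon four concepts:

i) that Kronsjö's identity between the improvements of his two masters holds for each enterprise separately, and for every division;

ii) that a price directive locates a solution within $\delta$, after which an error $\delta$ in the marginal costs does only harm of order $\delta^2$;

iii) that a directive may be displaced within an ellipsoid of quantities and the polar ellipsoid of prices without ceasing to be useful;

iv) that the room which this leaves to each division is measured by the principal minors of one matrix.

The auxiliary sections 1 and 2 adapt known tools: inscribed ellipsoids [8], accuracy certificates [9], and the blockwise and weighted cutting plane methods of [10]. The product of two errors in ii) has an analogue in the double robustness of statistical estimators.

---

[1] T. O. M. Kronsjö, Centralization and decentralization of decision making, *R.I.R.O.* 2, no. 10, 1968, pp. 73–114, which generalizes a method of D. Pigot.

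[2] T. J. Van Roy, *Math. Programming* 25, 1983; B. A. Cox, arXiv:2003.01562.

[3] R. M. Burton and B. Obel, *Management Science* 26, 1980.

[4] M. L. Weitzman, Prices vs. quantities, *Rev. Econ. Studies* 41, 1974.

[5] O. Devolder, F. Glineur and Yu. Nesterov, *Math. Programming* 146, 2014; P. Kerger, M. Molinaro, H. Jiang and A. Basu, arXiv:2406.00576.

[6] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, 1983; A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright, *IEEE Trans. Inform. Theory* 58, 2012.

[7] R. M. Dudley, *J. Approx. Theory* 10, 1974; E. M. Bronshtein and L. D. Ivanov, *Siberian Math. J.* 16, 1975.

[8] S. Tarasov, L. Khachiyan and I. Erlikh, *Soviet Math. Doklady* 37, 1988.

[9] A. Nemirovski, S. Onn and U. Rothblum, *Math. Oper. Res.* 35, 2010.

[10] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, arXiv:2208.03811; M. Ghadiri et al., arXiv:2403.19146.

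## 0. THE PROBLEM

Let $|\cdot|$ be the Euclidean norm and $B$ its unit ball. The centre wishes to solve

$$\operatorname{Min}\Big\{f_0(x)+\sum_{g=1}^N f_g(x_g)\ \Big|\ x=(x_1,\dots,x_N)\in X\Big\}.\tag{1}$$

Here $X\subset B^N$ is nonempty, compact and convex, and $f_0$ is continuous and convex on $X$. Both are known to the centre, and they describe the joining balances and activities. The *loss* of a plan $x\in X$ is the excess of its cost over the minimum.

Each $f_g:\mathbb R^d\to\mathbb R$ is convex and unknown to the centre. For a known $R\ge3$ it satisfies

$$|y-x|\le R\qquad\text{whenever } y\in\partial f_g(x).\tag{2}$$

Equivalently, $f_g-\frac12|\cdot|^2$ is $R$-Lipschitz. This ensures that every directive can be obeyed. Any convex $(R-1)$-Lipschitz cost on $B$ is the restriction of such a function: take a convex extension with the same Lipschitz constant and add $\frac12\operatorname{dist}(x,B)^2$. After scaling, this covers the blocks of Kronsjö's extended linear programme.

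**Directives.** A division is a set $Q\subset\{1,\dots,d\}$, and $P$ always denotes its complement. The *pure* divisions are $Q=\emptyset$ and $P=\emptyset$. A directive is a pair $(Q;v)$ with $v\in\mathbb R^d$ and $Q$ in the repertoire $\mathcal Q\neq\emptyset$. An enterprise with cost $f$ then solves

$$\operatorname{Min}\{f(x)-\langle v_P,x_P\rangle\mid x_Q=v_Q\}.$$

Its *response* is a primal and dual solution, that is, a pair $(x^\circ,y^\circ)$ with

$$y^\circ\in\partial f(x^\circ),\qquad x^\circ_Q=v_Q,\qquad y^\circ_P=v_P.$$

By (2), responses exist and both of their members are within $R$ of $v$. If $v=(x_Q,y_P)$, then

$$\langle x^\circ-x,\ y^\circ-y\rangle=0,\tag{3}$$

since every term has a zero factor. This is the fact behind Kronsjö's formula 3-(18).

**Errors.** Let $0<\delta\le1$ be known.

- With *errors in the reports*, the directive is executed exactly, and the centre receives a pair within distance $\delta$ of the response.
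- With *errors in the execution*, the enterprise responds to some $(Q;v')$ with $|v'-v|\le\delta$, and the centre receives that response exactly.

The errors are otherwise arbitrary. A loss is *unavoidable* if every procedure, even a randomized one, suffers at least that expected loss for some programme and some errors. We write $L=\ln(dR/\delta)$.

**The gap.** Let $f^*$ be the convex conjugate of $f$, and put

$$G(x,y)=f(x)+f^*(y)-\langle x,y\rangle\ge0 .$$

This is the profit forgone by choosing $x$ at prices $y$. If $y\in\partial f(x^*)$, then

$$\tfrac12|x-y|^2-R|x-y|\ \le\ G(x,y)\ \le\ |x-x^*|\,(|x-x^*|+2R).\tag{4}$$

The left side follows from $f^*(y)\ge|y|^2-f(y)$. The right side follows from $G(x,y)\le\langle y'-y,x-x^*\rangle$ for $y'\in\partial f(x)$.

**The principle of the lower bounds.** Call two costs $f_+,f_-$ *$\gamma$-apart* if

$$\tfrac12\sum_\pm\big(f_\pm(x)-\min_Bf_\pm\big)\ge\gamma\qquad\text{for all }x\in B.$$

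Suppose that errors can make their reports identical for every permitted directive. Then the loss $N\gamma$ is unavoidable, however many directives are issued. To see this, take $X=B^N$ and $f_0=0$, and give the enterprises independent random signs. The plan is then independent of the signs.

## 1. CUTTING INSCRIBED ELLIPSOIDS WHOSE CENTRES ARE LINKED

Ellipsoids are written $\xi+EB$, with $E$ symmetric and positive definite. Let $K_1,\dots,K_N\subset\mathbb R^n$ be polytopes, $\Lambda$ a closed convex set meeting the product of their interiors, and $\omega_g>0$. Put

$$\Phi=\operatorname{Max}\Big\{\sum_g\omega_g\ln\det E_g\ \Big|\ \xi\in\Lambda,\ \ \xi_g+E_gB\subset K_g\text{ for all }g\Big\}.\tag{1}$$

**Lemma 1.** *Let $(\xi,E)$ be optimal. If one $K_g$ is intersected with a half-space which does not contain $\xi_g+\frac12E_gB$, then $\Phi$ falls by at least $\omega_g/200$.*

**Proof.** After an affine change of coordinates in each block we may assume $\xi=0$, all $E_g=I$ and $\Phi=0$. The inclusions take the form $|E_ga_j|\le b_j+\langle a_j,\xi_g\rangle$ with $|a_j|=1$, and they hold strictly for $E_g=I/2$.

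There are therefore Lagrange multipliers $\omega_gc_j\ge0$, vanishing unless $b_j=1$, with

$$\sum_jc_ja_ja_j^{\top}=I\ \text{ in each block},\qquad \sum_g\omega_g\sum_jc_j\langle a_j,\xi'_g\rangle\le0\ \text{ for all }\xi'\in\Lambda.$$

Let $(\xi',E')$ be feasible after the cut. Its value is at most $-\sum_g\omega_g\Delta_g$, where

$$\Delta_g=\sum_jc_j\langle a_j,\xi_g'\rangle-\ln\det E_g'=\sum_jc_js_j+\sum_i(e_i-1-\ln e_i).$$

Here the $e_i$ are the eigenvalues of $E_g'$, and $s_j=1+\langle a_j,\xi_g'\rangle-a_j^\top E_g'a_j$ is nonnegative whenever $c_j>0$. Thus every $\Delta_g\ge0$.

Suppose that $\Delta_g<1/200$ in the block which was cut. Then all $e_i\le\frac32$, so that $e_i-1-\ln e_i\ge(e_i-1)^2/3$. Hence the Frobenius norm of $E_g'-I$ is below $\frac18$. Moreover

$$\xi_g'=\sum_jc_js_ja_j+\sum_jc_j\big(a_j^\top(E_g'-I)a_j\big)a_j .$$

The first sum has length below $1/200$. The second has length at most $\big(\sum_jc_j|(E_g'-I)a_j|^2\big)^{1/2}<\frac18$. So $\xi_g'+E_g'B$ contains $\frac12B$, which the cut forbids. ∎

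## 2. THE COMMON MASTER

An *$\varepsilon$-consultation* of an enterprise is any procedure which, given $|x|\le1$ and $|y|\le R+1$, returns $(x^\circ,y^\circ)$ with

$$G(x^\circ,y^\circ)+\langle x^\circ-x,\ y^\circ-y\rangle\le\varepsilon.\tag{1}$$

In particular it is enough to return $y^\circ=y$ and a point with $G(x^\circ,y)\le\varepsilon$.

**Lemma 2.** *Suppose that $\varepsilon$-consultations are available with $|x^\circ|,|y^\circ|\le D$, where $D\ge R+1$ and $0<\varepsilon\le D^2$. Then the centre can find a plan with loss at most $2N\varepsilon$, consulting each enterprise $O\big(d\ln(D+1/\varepsilon)\ln(N+1)\big)$ times.*

**Proof.**

THE CUTS. After a consultation at $(x,y)$ put

$$t^\circ=\varepsilon+\langle x^\circ,y\rangle+\langle x,y^\circ\rangle-\langle x,y\rangle .$$

Then $|t^\circ|\le4D^2$, and (1) says that $f(x^\circ)+f^*(y^\circ)\le t^\circ$.

For each enterprise the centre keeps a polytope $K_g$ of triples $(x',y',t')\in\mathbb R^n$, where $n=2d+1$. Initially $K_g=[-8D^2,8D^2]^n$. A consultation adds the cut

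$$t'+t^\circ-\langle x',y^\circ\rangle-\langle x^\circ,y'\rangle\ge0.\tag{2}$$

Its normal has length between $1$ and $2D$. At $(x,y,t)$ its left side equals $t+\varepsilon-\langle x,y\rangle$.

THE PROCESS. Let $f_0^*$ be the conjugate of $f_0$ on $X$. Let $\Lambda$ consist of all $\xi=(x_g,y_g,t_g)_g$ with

$$x\in X,\qquad|y_g|\le R+1,\qquad f_0(x)+f_0^*(-y)+\sum_gt_g\le-N\varepsilon .$$

Put $\rho=\varepsilon/(2D)$, $H=n\ln(8D^2/\rho)$ and $\eta=1/(400H)$. Consult every enterprise once at $(0,0)$, and set all $\omega_g=1$. Then repeat the following steps as long as some $\xi\in\Lambda$ has $\xi_g+\rho B\subset K_g$ for all $g$.

1. Solve 1-(1).
2. Choose $g$ with $t_g+\varepsilon-\langle x_g,y_g\rangle\le0$. One exists because $f_0(x)+f_0^*(-y)\ge-\langle x,y\rangle$.
3. Consult $g$ at $(x_g,y_g)$, add the cut, and multiply $\omega_g$ by $1+\eta$.

THE NUMBER OF CONSULTATIONS. Let $\Psi$ be the maximum of $\sum_g\omega_g\ln(\rho^{-n}\det E_g)$ under the constraints of 1-(1). Each logarithm is at most $H$. Thus $\Psi\le NH$ at the outset, and $\Psi\ge0$ whenever an iteration begins.

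The cut passes through the centre $\xi_g$ or removes it, so by Lemma 1 it lowers $\Psi$ by at least $\omega_g/200$. The change of weight raises $\Psi$ by at most $\eta\omega_gH=\omega_g/400$. Hence the weights of the chosen enterprises, summed over all iterations but the last, amount to at most $400NH=N/\eta$.

An enterprise chosen in $m$ of these iterations contributes $((1+\eta)^m-1)/\eta$ to the sum. Therefore $(1+\eta)^m\le N+1$, which gives the stated bound.

THE FINAL PLAN. Let $(\hat x_g,\hat y_g,\hat t_g)$ range over the convex combinations of the triples $(x^\circ,y^\circ,t^\circ)$ obtained from enterprise $g$. The centre solves

$$V=\operatorname*{Min}_{z\in X,\ \hat x,\hat y,\hat t}\Big\{f_0(z)+f_0^*(-\hat y)+\sum_g\big(\hat t_g+(R+1)|z_g-\hat x_g|\big)\Big\}.$$

Subgradients at $z_g$ have length at most $R+1$. By convexity,

$$f_g(z_g)+f_g^*(\hat y_g)\le\hat t_g+(R+1)|z_g-\hat x_g|.$$

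By weak duality the minimum of 0-(1) is at least $-f_0^*(-\hat y)-\sum_gf_g^*(\hat y_g)$. So the minimizing $z$ has loss at most $V$.

Write $f_0^*$ as a maximum over $x\in X$, and the norms as maxima over $|y_g|\le R+1$. The minimax theorem gives

$$-V=\operatorname*{Min}_{x,y}\Big\{f_0(x)+f_0^*(-y)+\sum_gt_g\Big\},$$

where $t_g$ is the least number for which $(x_g,y_g,t_g)$ satisfies all cuts (2) of enterprise $g$. Note that $|t_g|\le6D^2$.

If $V\ge2N\varepsilon$, then at the minimizer the triples $(x_g,y_g,t_g+\varepsilon)$ form a point of $\Lambda$, and their $\rho$-neighbourhoods lie in the $K_g$. The process would not have stopped. Hence $V<2N\varepsilon$. ∎

**Corollary.** *Any one division suffices for a loss $O(NR\delta)$, with $O(dL\ln(N+1))$ directives per enterprise, even if both kinds of error are present.*

**Proof.** Issue $(Q;(x_Q,y_P))$ and return the report. All vectors concerned have length $O(R)$. At the actual response the gap is zero and, as in 0-(3), the inner product in (1) is $O(R\delta)$. The left side of (1) is $O(R)$-Lipschitz in this region, so the error in the report adds $O(R\delta)$. ∎

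## 3. ERRORS IN THE REPORTS

**Theorem 1.** *Suppose that there are errors in the reports only.*

*i) If $\mathcal Q$ contains both pure divisions, a loss of at most $6N\delta^2$ is attainable with $O(d^2L^2\ln(N+1))$ directives per enterprise.*

*ii) If either pure division is missing, the loss $N\delta/(3d)$ is unavoidable, even if all other divisions are permitted.*

*iii) For every repertoire the loss $N\delta^2/2$ is unavoidable.*

**Proof.**

A CONSULTATION WITH ERROR $3\delta^2$. Given $y$, issue the pure price directive $y$. The response $x^*$ has $G(x^*,y)=0$. It lies in the ball $U$ of radius $\delta$ about the reported quantities.

Start with a cube $K$ circumscribed about $U$. Let $c+EB$ be the largest ellipsoid in $K$, and proceed as follows.

- If $c\notin U$, cut $K$ by a half-space which contains $U$ and has $c$ on its boundary.
- If $c\in U$, issue the pure quantity directive $c$. The reported prices, less $y$, form a vector $\tilde p$ within $\delta$ of a subgradient $p$ of $G(\cdot,y)$ at $c$. Cut $K$ by $\langle\tilde p,x-c\rangle\le0$.

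By 0-(2), $|\tilde p|\le2R+3\delta\le3R$. Repeat until $\tilde p=0$, or until $K$ contains no ball of radius $\delta^2/(8R)$. By Lemma 1 with one block, this takes $O(dL)$ steps.

Let $j$ number the quantity directives. We claim that

$$\min_j\langle\tilde p_j,c_j-x\rangle\le\delta^2\qquad\text{for all }x\in U.\tag{1}$$

This is clear if some $\tilde p_j=0$. Otherwise, if $x$ violated (1), the ball $x+\frac{\delta}{8R}(U-x)$ would satisfy every cut, contrary to the stopping rule.

By (1) and the minimax theorem, the centre can find convex weights $\lambda_j$ with $\sum_j\lambda_j\langle\tilde p_j,c_j-x\rangle\le\delta^2$ throughout $U$. For $x^\circ=\sum_j\lambda_jc_j$ we obtain

$$G(x^\circ,y)\le\sum_j\lambda_j\langle p_j,c_j-x^*\rangle\le\delta^2+\delta\cdot2\delta .$$

Lemma 2 now gives i).

THE PURE PRICE DIVISION IS MISSING. Let $e=d^{-1/2}(1,\dots,1)$, $\tau=\langle e,x\rangle$ and $0<\theta\le1$. Put

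$$\varphi(x)=\tfrac12|x-\tau e|^2+\tfrac12(|\tau|-1)_+^2,\qquad f_\pm=\varphi\pm\theta\tau.\tag{2}$$

These costs satisfy 0-(2). They are $\theta$-apart, since their mean is nonnegative and $f_\pm(\mp e)=-\theta$.

Let $Q\ne\emptyset$. A vector $u$ supported on $P$ has $|u-\langle e,u\rangle e|^2\ge|u|^2/d$. The subproblem is therefore strongly convex with modulus $1/d$, and the term $\pm\theta\tau$ moves its solution by at most $d\theta$. Since $\nabla\varphi$ is 1-Lipschitz, the prices move by at most $(d+1)\theta$.

Both responses are thus within $3d\theta$ of the response of $\varphi$. For $\theta=\delta/(3d)$ the latter may be reported in both cases.

THE PURE QUANTITY DIVISION IS MISSING. Use as costs the conjugates of (2),

$$f_\pm^*(x)=\tfrac12|x\mp\theta e|^2+|\tau\mp\theta|.\tag{3}$$

They too are $\theta$-apart. Conjugation exchanges $x$ with $y$ and $Q$ with $P$. So the preceding estimate holds whenever $P\ne\emptyset$, and ii) follows.

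ANY REPERTOIRE. The costs

$$f_\pm(x)=\tfrac12|x\mp\theta e|^2\tag{4}$$

are $\frac12\theta^2$-apart, and their responses to $(Q;v)$ are at distance $\theta$ from $(v,v)$. Taking $\theta=\delta$ gives iii). ∎

**Corollary (random errors).** *Let the execution be exact, and let independent normal errors of mean $0$ and variance $\sigma^2>0$ be added to the reported numbers. Allow each enterprise $T\ge2$ directives. Fix $d,R,\sigma$. Up to a power of $\ln(NT)$, the least worst-case expected loss is of order $N/T$ if $\mathcal Q$ contains both pure divisions, and of order $N/\sqrt T$ otherwise.*

**Proof.** The responses to a given directive form a convex set, so their averages are responses. Repeat each directive $O(\delta^{-2}\ln(NT))$ times and average the reports. With probability at least $1-1/T$, all averages then have error at most $\delta$.

Take $\delta^2=C\ln^4(NT)/T$ with $C$ large. If $\delta\le1$, the procedures of Theorem 1 i) and of the Corollary in section 2 both fit within $T$ directives.

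It remains to guard against failure. The sum $\sum_gf_g$ varies by at most $2N(R+1)$ on $X$. Adopt a minimizer of $f_0$ if $\delta>1$, if the procedure fails to finish, or if its plan has $f_0>\min f_0+2N(R+1)$. In the last case this is an improvement. The loss then never exceeds $4N(R+1)$, and the upper bounds follow.

For the lower bounds use (2), (3) or (4), with independent signs and $\theta=\min\{1,\sigma/(6d\sqrt T)\}$. Changing one sign moves each response of that enterprise by at most $6d\theta$. The two distributions of the whole exchange therefore have Kullback–Leibler divergence at most $T(6d\theta)^2/(2\sigma^2)\le\frac12$.

By Pinsker's inequality their total variation distance is at most $\frac12$. So each enterprise contributes an expected loss of at least $\gamma/2$, where $\gamma=\theta$ for (2) and (3), and $\gamma=\theta^2/2$ for (4). ∎

## 4. THE LATITUDE ALLOWED IN A DIRECTIVE

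We now suppose that responses are observed exactly, but that the centre cannot obtain the response to just the directive it would like.

Fix prices $y$ and a number $w>0$. Given an ellipsoid $c+EB$, define for each division

$$V_Q=\Big\{\big((c+h)_Q,\ (y+h')_P\big)\ \Big|\ |E^{-1}h|\le\tfrac14,\ \ |Eh'|\le\tfrac{w}{4d}\Big\}.\tag{1}$$

Call a directive $(Q;v)$ *adequate* for the ellipsoid if $v\in V_Q$.

**Lemma 3.** *Let $r_0=\min\{1,w/(3R)\}$ and $r_1=2R+\sqrt{2w}$. Suppose that the centre can obtain the response to an adequate directive for every ellipsoid which lies in $y+[-r_1,r_1]^d$ and has all semi-axes at least $r_0/d$. Then $O(d\ln(r_1/r_0))$ such responses yield a point $x^\circ$ with*

$$G(x^\circ,y)\le16dw.$$

**Proof.** Put $F=G(\cdot,y)$ and $A=\{F\le w\}$, and let $F(x^*)=0$. By 0-(4),

$$x^*+r_0B\subset A\subset y+r_1B.$$

We maintain a polytope $K\supset A$, initially $y+[-r_1,r_1]^d$. Let $c+EB$ be its largest inscribed ellipsoid. John's theorem [11] states that $K\subset c+dEB$. In particular all semi-axes are at least $r_0/d$.

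Obtain the response $(x^\circ,y^\circ)$ to an adequate directive. Put

$$u=x^\circ-c,\qquad p=y^\circ-y\in\partial F(x^\circ),\qquad W=|Ep|.$$

A DISTANT RESPONSE HAS A LARGE GAP. We have

$$|E^{-1}u|\le d\,\big(1+2F(x^\circ)/w\big).\tag{2}$$

This is clear if $x^\circ\in A$. Otherwise, by convexity, both $x^*$ and $x^*+\frac{w}{F(x^\circ)}(x^\circ-x^*)$ lie in $A\subset c+dEB$. Hence $|E^{-1}(x^\circ-x^*)|\le2dF(x^\circ)/w$, and (2) follows.

THE GAP PAYS FOR THE DISPLACEMENT. By 0-(3), $\langle u-h,p-h'\rangle=0$. Using (1) and (2),

$$\langle u,p\rangle=\langle h,p\rangle+\langle u,h'\rangle-\langle h,h'\rangle\le\tfrac14W+\tfrac12w+\tfrac12F(x^\circ).$$

Add the subgradient inequality $\langle p,x-x^\circ\rangle\le F(x)-F(x^\circ)$. For every $x$ this gives

$$\langle p,x-c\rangle\le F(x)+\tfrac12w+\tfrac14W-\tfrac12F(x^\circ).\tag{3}$$

*Case a: $W\le6w$.* Put $x=x^*$ in (3). The left side is at least $-dW$, so

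$$F(x^\circ)\le w+(2d+\tfrac12)W\le16dw.$$

The centre returns $x^\circ$.

*Case b: $W>6w$.* By (3), the half-space $\langle p,x-c\rangle\le\frac32w+\frac14W$ contains $A$. Its right side is below $W/2$, so it does not contain $c+\frac12EB$. The centre cuts $K$ by it and repeats.

Throughout, $r_0^d\le\det E\le r_1^d$. By Lemma 1, case b occurs at most $200\,d\ln(r_1/r_0)$ times. ∎

By 0-(4), Lemma 2 applies to these consultations with $\varepsilon=16dw$ and $D=4R+\sqrt{32dw}$. The resulting loss is at most $32dNw$.

---

[11] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, 1948.

## 5. ERRORS IN THE EXECUTION

**Theorem 2.** *Suppose that there are errors in the execution only.*

*i) If $\mathcal Q$ contains all $2^d$ divisions, a loss of at most $2048\,d^3N\delta^2$ is attainable with $O(d^2L^2\ln(N+1))$ directives per enterprise.*

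*ii) If even one division is missing, the loss $10^{-4}N\delta$ is unavoidable.*

*iii) For every repertoire the loss $10^{-4}N\delta^2$ is unavoidable.*

**Proof.**

THE CHOICE OF THE DIVISION. Put $w=64d^2\delta^2$ and $s=8\sqrt d\,\delta$. We show that for every ellipsoid some $V_Q$ contains the ball of radius $\delta$ about $(c_Q,y_P)$. The directive $(Q;(c_Q,y_P))$ then remains adequate however it is executed, and i) follows from section 4.

We use the maximum volume principle [12]. Let $C=sE^{-1}$ have columns $C_i$. Let $\nu(P)$ be the volume of the parallelepiped spanned by the columns in $P$, with $\nu(\emptyset)=1$. Starting from $\emptyset$, add or remove one index whenever this more than doubles $\nu$. For the ellipsoids of Lemma 3 this ends after $O(dL)$ moves. The final division has two properties.

- For $i\in Q$, the column $C_i$ is within distance $2$ of the span of the columns in $P$. So there is an $h$ whose $Q$-part is the $i$th unit vector and which has $|Ch|\le2$.
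- For $j\in P$, the column $C_j$ is at distance at least $\frac12$ from the span of the other columns in $P$. So there is a $z$ with $|z|\le2$ for which the $P$-part of $h'=C^\top z$ is the $j$th unit vector.

A displacement of length at most $\delta$ has $\ell_1$-norm at most $\sqrt d\,\delta$. By linear combination it can therefore be written $(h_Q,h'_P)$ with

$$|E^{-1}h|\le\frac{2\sqrt d\,\delta}{s}=\frac14,\qquad|Eh'|\le2\sqrt d\,\delta s=\frac{w}{4d}.$$

This proves i).

A LOCAL DISTURBANCE. Put

$$b(u)=u_1(1-|u|^2)_+^3,\qquad\beta=\tfrac1{50},\qquad q_\pm(u)=\tfrac12|u|^2\pm\beta b(u).$$

The function $b$ is twice continuously differentiable and vanishes for $|u|\ge1$. Its gradient has norm at most $7$ and its Hessian norm at most $42$. So the $q_\pm$ are convex, and with $e_1$ the first unit vector,

$$q_++q_-\ge0,\qquad q_\pm(\mp\beta e_1)\le-\beta^2/4=-10^{-4}.\tag{1}$$

For iii) take $f_\pm(x)=\delta^2q_\pm(x/\delta)$. These costs are $10^{-4}\delta^2$-apart. Any $v$ can be displaced to a $v'$ with $|v'|\ge\delta$, and both then respond $(v',v')$.

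ONE DIVISION IS MISSING. Let $Q\notin\mathcal Q$. If $Q\ne\emptyset$, number the goods so that $1\in Q$. Write $u=(x_Q,y_P)$ for the magnitudes which $Q$ would prescribe, and $\bar u=(y_Q,x_P)$ for the others. Put

$$\psi(z)=\tfrac\delta2|z|^2+\tfrac{1-\delta}2\operatorname{dist}(z,B)^2,$$

$$S_\pm(u)=\psi(u_Q)-\psi(u_P)\pm\beta\delta\,b(u),$$

$$f_\pm(x)=\max_{y_P}\{S_\pm(x_Q,y_P)+\langle x_P,y_P\rangle\}.$$

Let $f$ be defined in the same way without the term in $b$.

The functions $S_\pm$ are strongly convex in $u_Q$ and strongly concave in $u_P$. Hence the $f_\pm$ are convex and differentiable, and $y=\nabla f_\pm(x)$ holds exactly when

$$\bar u=\big(\nabla_QS_\pm(u),\,-\nabla_PS_\pm(u)\big).\tag{2}$$

This gives $|x-y|=|u-\bar u|\le\sqrt2+7\beta$, so 0-(2) holds.

For $|u|\ge1$, relation (2) is the same for $f_+$, $f_-$ and $f$. For $f$ and $|u|<1$, it reads $\bar u=\delta u$.

Every permitted division differs from $Q$, and so prescribes at least one coordinate of $\bar u$. Displace that coordinate, if necessary, until its absolute value is at least $\delta$. The response of $f$ then has $|u|\ge1$. It is therefore also the response of $f_+$ and of $f_-$.

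It remains to show that these costs are $10^{-4}\delta$-apart.

*Case a: $Q\ne\emptyset$.* Taking $y_P=0$ in the maxima gives $f_++f_-\ge0$. At $x=\mp\beta e_1$ the maximizer is $y_P=0$, so $f_\pm(\mp\beta e_1)\le-10^{-4}\delta$ by (1).

*Case b: $Q=\emptyset$.* Here $S_\pm=-\delta q_\mp$ on $B$. Taking $y=\pm\beta e_1$ in the maxima gives $f_++f_-\ge2\cdot10^{-4}\delta$. At $x=\mp\beta\delta e_1$ the maximizer is $y=0$, and $f_\pm$ vanishes. ∎

NOTE 1. Rounding is an error of execution. If all prescribed values must be odd multiples of $\delta$, the proof of ii) needs no displacement at all. With every division permitted and $\sqrt d\,\delta\le1$, part i) gives the loss $O(d^4N\delta^2)$ on the same grid.

NOTE 2. If both kinds of error are present, the loss $N\delta$ is unavoidable for every repertoire. Take the costs 3-(3) with $\theta=\delta$. Their subdifferential graphs are the translates of one graph by $(\pm\delta e,0)$. The execution can absorb the translation in the prescribed magnitudes, and the report can then conceal it.

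---

[12] Cf. V. Mehrmann and F. Poloni, Doubling algorithms with permuted Lagrangian graph bases, *SIAM J. Matrix Anal. Appl.* 33, 2012.

## 6. A SINGLE EXCHANGE WITHOUT ERRORS

Suppose finally that there are no errors, but that all directives must be issued before any response is seen. Let $\mathbf 1_Q$ be the indicator vector of $Q$, and define

$$k=\frac d2+\operatorname{Min}\Big\{\sum_{i=1}^d\big|\pi_i-\tfrac12\big|\ \Big|\ \pi\in\operatorname{conv}\{\mathbf 1_Q:Q\in\mathcal Q\}\Big\}.\tag{1}$$

For one division, $k=d$. The least possible value $k=d/2$ occurs exactly when some mixture of permitted divisions prices each good with probability $\frac12$. Any division together with its complement suffices.

**Theorem 3.** *Let $N\ge2$, and let each enterprise receive at most $T\ge2$ directives in a single exchange without errors. The least worst-case loss lies between*

$$c\,N\,T^{-1/k}\qquad\text{and}\qquad C\,N\,(\ln T/T)^{1/k},$$

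*where $c,C>0$ depend only upon $d$ and $R$.*

**Proof.** Constants in this proof may depend upon $d$ and $R$.

SOME PERMITTED DIVISION HAS AMPLE LATITUDE. Let $w\le\frac12$ and $|y|\le R+1$, and take any ellipsoid admitted in Lemma 3. Its semi-axes lie between a constant times $w$ and a constant. Hence all the sets $V_Q$ lie in one fixed cube. Moreover every eigenvalue $\mu$ of $M=wE^{-2}$ satisfies

$$|\ln\mu|\le\ln(1/w)+O(1).\tag{2}$$

The set $V_Q$ is a product of two projected ellipsoids [13]. Up to a constant factor its volume is

$$\sqrt{\det(E^2)_{QQ}}\cdot w^{|P|}\sqrt{\det(E^{-2})_{PP}}=w^{d/2}\,\frac{\det M_{PP}}{\sqrt{\det M}},$$

by Jacobi's identity $\det(M^{-1})_{QQ}=\det M_{PP}/\det M$.

Let $m_i$ be the squared distance of the $i$th column of $M^{1/2}$ from the span of the earlier columns. The $m_i$ lie between the extreme eigenvalues of $M$, so they also satisfy (2). We have $\det M=\prod_im_i$. Omitting columns can only increase such distances, so $\det M_{PP}\ge\prod_{i\in P}m_i$. Therefore

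$$\ln\operatorname{vol}V_Q\ge\frac d2\ln w+\sum_i\big(\tfrac12-\mathbf 1_Q(i)\big)\ln m_i-O(1).$$

Average this over a mixture attaining (1). By (2), the right side becomes at least $k\ln w-O(1)$. Thus for some $Q\in\mathcal Q$ the volume of $V_Q$ is at least a constant times $w^k$.

THE LIST OF DIRECTIVES. We use the $\varepsilon$-net theorem [14]: for a family of measurable subsets of a cube with bounded Vapnik–Chervonenkis dimension, some $O(\varepsilon^{-1}\ln(2/\varepsilon))$ points meet every member of relative volume at least $\varepsilon$.

Each $V_Q$ is defined by at most two quadratic inequalities, so the theorem applies. It gives $O(w^{-k}\ln(1/w))$ points meeting every $V_Q$ of the volume just found. Issue each point with each permitted division.

The responses include an adequate one for every $y$ and every ellipsoid which may occur. The centre can therefore carry out Lemmas 3 and 2 without further communication, with loss $O(Nw)$.

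A sufficiently large multiple of $(\ln T/T)^{1/k}$ serves as $w$. If this exceeds $\frac12$, a minimizer of $f_0$ already meets the upper bound.

THE LOWER BOUND. By the minimax theorem applied to (1), there is an $a\in[-1,1]^d$ with $\sum_ia_i(\mathbf 1_Q(i)-\frac12)\ge k-\frac d2$ for all $Q\in\mathcal Q$. With $\alpha_i=(1+a_i)/2$ this reads

$$\sum_{i\in Q}\alpha_i+\sum_{i\in P}(1-\alpha_i)\ge k.\tag{3}$$

Put

$$w=(2T)^{-1/k},\qquad\ell=\frac1{4\sqrt d},\qquad r_i=\ell w^{\alpha_i},\qquad s_i=\ell w^{1-\alpha_i}.$$

Draw $\bar x$ and $\bar y$ independently and uniformly from $[-\ell,\ell]^d$. Let $\psi_i$ be the continuously differentiable function with $\psi_i(0)=\psi_i'(0)=0$ whose second derivative is $s_i/r_i$ on $[-r_i,r_i]$ and $1$ elsewhere. With $u_i=(x_i-\bar x_i)/r_i$, and with $b,\beta$ as in section 5, put

$$f(x)=\langle\bar y,x\rangle+\sum_i\psi_i(x_i-\bar x_i),\qquad f_\pm=f\pm\beta\ell^2w\,b(u).$$

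For $|u|\le1$ we have $f_\pm(x)=\langle\bar y,x\rangle+\ell^2wq_\pm(u)$. The costs are thus convex. They satisfy 0-(2), since $|\nabla f_\pm(x)-x|\le\frac34+7\beta\ell$. By 5-(1), the functions $f_\pm-\langle\bar y,\cdot\rangle$ are $10^{-4}\ell^2w$-apart.

Arrange the enterprises in $\lfloor N/2\rfloor$ pairs. Let $X$ require equal quantities within each pair, and let $f_0=0$. Independently for each pair, give the first member the cost $f_\pm$ with a random sign, and the second the cost $-\langle\bar y,x\rangle+\frac12\operatorname{dist}(x,B)^2$. An unpaired enterprise has cost $\frac12|x|^2$.

A directive $(Q;v)$ to the first member can reveal the sign only if the response of $f$ has $|u|<1$. This requires

$$|v_i-\bar x_i|\le r_i\quad(i\in Q),\qquad|v_i-\bar y_i|\le s_i\quad(i\in P).$$

The directives are independent of $\bar x$ and $\bar y$, so by (3) this has probability at most $w^k=1/(2T)$.

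With probability at least $\frac12$ no directive reveals the sign. Each pair therefore contributes an expected loss of at least $\frac12\cdot10^{-4}\ell^2w$. ∎

---

[13] Volumes of polar pairs are combined with nets in a related way by S. Arya, G. da Fonseca and D. Mount, Polytope approximation and the Mahler volume, *SODA* 2012.

[14] D. Haussler and E. Welzl, *Discrete Comput. Geom.* 2, 1987.

## 7. CONCLUSIONS

A division of the goods which is fixed once and for all, as in Kronsjö's common subproblem, has the same worst-case order of loss as prices alone or quantities alone. The gain arises when the *same* good is directed sometimes by its price and sometimes by its quantity.

Which changes of instrument are needed depends upon the imperfection. Against inexact reports the two pure divisions suffice, and no collection of mixed ones can replace either of them. Against inexact execution every mixed division is needed in the repertoire, although only polynomially many directives are issued in any one run. In a single exchange only the convex hull of the repertoire affects the exponent.

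The results assume that costs do not change between directives, unlike Weitzman's setting. In sections 3 and 5 they count the directives to each enterprise, not parallel rounds. The powers of $d$ and the logarithms are not claimed to be best possible. The lower bounds of Theorems 2 and 3 persist if total costs are also reported exactly, because the disturbance $b$ vanishes at the responses used. Those of section 3 depend upon the absence of exact cost reports.

## APPENDIX. A NUMERICAL EXAMPLE WITH TWO GOODS

Let $\delta=0.001$, and let one enterprise have near its optimum the cost

$$f(x)=\tfrac12\,(0.01\,x_1^2+100\,x_2^2).$$

*Errors in the reports.* The response to zero prices may be reported as $(0,\,0.001)$, a plan with loss $5\cdot10^{-5}$. The marginal costs at $(0.1,\,0)$ may be reported as zero, although that plan has the same loss. The consultation of section 3 uses both instruments and guarantees a gap of at most $3\cdot10^{-6}$ without knowing the curvatures.

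*Errors in the execution.* For the directive $v=0$, the worst losses of the responses are as follows.

| Good 1 directed by | Good 2 directed by | Worst loss |
|---|---|---|
| price | price | $5\cdot10^{-5}$ |
| quantity | quantity | $5\cdot10^{-5}$ |
| price | quantity | $5\cdot10^{-5}$ |
| quantity | price | $5\cdot10^{-9}$ |

Only one of the four divisions is accurate, and it is a mixed one.
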